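# AN ALMOST SINGLE-EXPONENTIAL ALGORITHM FOR EDGE-DISJOINT PATHS IN EULERIAN GRAPHS AND SOME GENERALIZATIONS

Claude

*Autonomous unpublished manuscript*

In the *integer multiflow demand problem*, one has to join $k$ given pairs of nodes of an undirected graph by paths that respect integer edge capacities. We give a deterministic algorithm that solves it under the Euler condition in time $2^{k\log^{O(1)}k}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, the exponent is optimal up to the logarithmic factors. The same bound holds for half-integer multiflows in arbitrary networks. For a network with $q$ nodes of odd degree, the exponent is $\sqrt{k(k+q)}\log^{O(1)}(k+q)$.

The algorithm rests on an exact routing theorem. If a graph has a well-linked weighting of this total size, then all $k$ pairs can be joined, provided that their ends satisfy a cut condition with respect to the weighting.

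Mathematics Subject Classification: 90C27, 05C21, 68Q27

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with nonnegative integer capacities $c(e)$. We study the following problem.

(1.1) Given pairs of nodes $u_1v_1,\dots,u_kv_k$, find $u_i$–$v_i$ paths $P_i$ such that each edge $e$ lies on at most $c(e)$ of them, or decide that there are none.

Pairs may repeat, so $k\ge1$ is the total demand. A node is *odd* if the total capacity of its edges is odd, and $q$ denotes the number of odd nodes. The *Euler condition* says that the odd nodes are exactly those occurring an odd number of times among the $u_i$ and $v_i$. It implies $q\le 2k$.

Under the Euler condition, fractional solvability implies integer solvability for two commodities [21] and for five terminals [13]. Karzanov [14] gave a combinatorial polynomial algorithm for the minimum $(2,r)$-metric problem, and thereby for the five-terminal case. It makes all inner degrees at most four and compares the three ways of splitting a node. Such results cannot be expected for general demands, since the Eulerian problem is NP-complete already for three commodities [22]. We ask what parity still gives when the demands are arbitrary.

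For fixed $k$, problem (1.1) is polynomial in all graphs, by Robertson and Seymour [20]. For Eulerian graphs, Kawarabayashi and Kobayashi [15] found a simpler algorithm. It is polynomial for $k=O((\log\log\log|V|)^{1/2-\varepsilon})$, and for $k=O((\log|V|)^{1/2-\varepsilon})$ in the planar case. The polynomial grid theorem [5] improves arguments of this kind. However, they route through a clique minor of order $\Omega(k)$ in the line graph, and bounded-degree expanders show that width $\Omega(k^2)$ is needed to force such a minor. This puts at least $k^2$ into the exponent of the running time.

We make the exponent almost linear. All logarithms are binary. Put
$$\theta_C(k,q)=\sqrt{k(k+q)}\,\log^C(k+q+3).$$

**Theorem 1.1.** *There is an absolute constant $C$ such that (1.1) can be solved deterministically in time $2^{\theta_C(k,q)}$ times a polynomial in the input size.*

**Corollary 1.2.** *Time $2^{k\log^{O(1)}(k+3)}$, times a polynomial in the input size, suffices*

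*(i) to solve (1.1) when the Euler condition holds, or when no node is odd;*

*(ii) to find, in an arbitrary network, a half-integer multiflow meeting integer demands of total value $k$, or to decide that there is none.*

For (ii), double all capacities and demands. Under the Exponential Time Hypothesis, the exponent in (i) cannot be $o(k)$; see Section 7. With no parity assumption, Theorem 1.1 gives the exponent $\sqrt{k(k+|V|)}$ up to logarithmic factors.

From now on, capacities are represented by parallel edges. Let $d(X)$ be the number of edges in the cut $\delta(X)$. For $\pi:V\to\mathbb R_+$, write $|\pi|=\pi(V)$, and call $X\subseteq V$ *light* if $\pi(X)\le|\pi|/2$. The weighting $\pi$ is *well-linked* if $\pi(X)\le d(X)$ for all light $X$ (cf. [6]). Our main structural result says that a large well-linked weighting routes paths as well as a single node would.

**Theorem 1.3.** *There is an absolute constant $C$ with the following property. Let $G$ have at most $q$ odd nodes and a well-linked weighting $\pi$ with $|\pi|\ge\theta_C(k,q)$. Suppose that each light set $X$ contains at most $d(X)$ of the $2k$ ends of $k$ given pairs, counted with multiplicity. Then all the pairs can be joined by edge-disjoint paths.*

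A *model* of a graph $H$ in $G$ is a family of pairwise edge-disjoint connected subgraphs $B_x$, $x\in V(H)$, each having an edge, such that $B_x$ meets $B_y$ whenever $xy\in E(H)$. Thus it is a minor model of $H$ in the line graph of $G$. The model is *anchored* at $\pi$ if each light set $X$ entirely contains at most $d(X)$ of the $B_x$.

**Theorem 1.4.** *There is an absolute constant $C$ with the following property. Let $G$ have maximum degree at most four, at most $q$ odd nodes, and a well-linked weighting $\pi\le4$ with $|\pi|\ge\theta_C(h,q)$, where $h\ge1$. Then every graph with at most $h$ nodes and at most $h$ edges has a model in $G$ anchored at $\pi$.*

The proof of Theorem 1.4 uses the framework of Chuzhoy and Li [8] and Chekuri and Chuzhoy [4, 5], in which an expander is embedded with congestion two in a tree of well-linked sets. We add two ingredients.

The first removes the congestion. A network with $p$ odd nodes and terminal edges can be split to $O(p)$ nodes while keeping two flows, at a logarithmic loss in their values. For comparison, the lossless reduction for two linkages in [4] has quartic size.

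The second is a sparse substitute for the clique in the linking lemma of Robertson and Seymour [20]. It has only $k\log^{O(1)}k$ edges.

This paper is organized as follows. Section 2 treats two flows. Sections 3 and 4 prove Theorem 1.4, and Section 5 derives Theorem 1.3. The algorithm is given in Section 6. Section 7 discusses lower bounds and open questions.

Throughout, $e(X,Y)$ is the number of edges between disjoint sets $X$ and $Y$. A *demand* is a real function $a$ on the nodes with sum zero. It is *routable* if it is the net outflow of a flow of absolute value at most one on every edge. This holds if and only if $|a(X)|\le d(X)$ for all $X$, and the flow can be taken integer when $a$ is integer. In particular, $\pi$ is well-linked if and only if every demand with $|a|\le\pi$ is routable.

## 2. Splitting two flows

Let $K$ be a graph with a set $U$ of terminals, in which all other (*inner*) nodes have degree at most four. To *split* an inner node of degree four is to divide its edges into two pairs, replace each pair by one edge, and delete the node. There are three ways to do this.

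We always delete loops and isolated inner nodes, and suppress inner nodes of degree two. These operations preserve the parities of the remaining degrees and increase no degree. The edges of the resulting graph represent edge-disjoint trails of $K$ with no intermediate terminals.

**Lemma 2.1.** *Let $p\ge4$ be at least the sum of $|U|$, the degrees of the terminals, and the number of odd inner nodes. Let $a,b$ be integer demands vanishing outside $U$ such that each of $(2\log p)a$ and $(2\log p)b$ is routable. Then $K$ can be split to a graph with at most $2400p$ nodes in which each of $a$ and $b$ is routable.*

Let $W$ be the set of inner nodes of degree four, let $n=|W|$, and let $R$ be the set of other nodes. Then $|R|\le p$ and $d(W)\le3p$. Call $K$ *reduced* for two routable integer demands on $U$ if no splitting keeps both routable.

**Statement 2.2.** *If $K$ is reduced, then $|X|\le d(X)^2/8$ for all $X\subseteq W$.*

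**Proof.** Take an integer flow $f$ for one of the demands. Call $v\in X$ *free* if at least two splittings at $v$ keep this demand routable.

At each node of $X$, pair the edges so that each pair consists of two zero edges, or of an entering and a leaving edge. This partitions the edges meeting $X$ into closed trails and $d(X)/2$ open trails. Each trail either follows $f$ or consists of zero edges.

If all four edges at $v$ are zero, or none is, then $v$ is free. Otherwise a flow trail $P$ and a zero trail $Q$ pass through $v$, each once. If $P$ is closed, cancel the flow on it. If $Q$ is closed, send one unit around it. Either change returns us to the previous case.

Suppose next that $P$ and $Q$ have another common node $v'\in X$. Move the flow from a part of $P$ between $v$ and $v'$ to a part of $Q$ between these nodes. The new flow uses one edge of $P$ and one edge of $Q$ at $v$. This gives a second splitting, so $v$ is free.

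Thus each non-free node is the only common node in $X$ of some open flow trail and some open zero trail. There are at most $(d(X)/4)^2$ such nodes. A node free for both demands admits a splitting good for both, since there are only three splittings. Hence every node of $X$ is non-free for one of the two demands. ∎

**Statement 2.3.** *If $K$ is reduced and $n\ge p$, then there is a forest which connects the nodes of $R$ within each component of $K$ and contains at most $34\sqrt{np}$ nodes of $W$.*

**Proof.** Let a node be at distance at least $\rho$ from $R$, and let $D_i$ be the ball of radius $i$ around it. For $i\le\rho-2$, Statement 2.2 gives
$$|D_{i+1}|-|D_i|\ge d(D_i)/4\ge\sqrt{|D_i|/2}.$$
So $\sqrt{|D_{i+1}|}\ge\sqrt{|D_i|}+1/4$, and $|D_{\rho-1}|>\rho^2/16$.

Start with the edgeless forest on $R$. Call one of its trees *unfinished* if the same component of $K$ contains another tree. Suppose that $j>0$ trees are unfinished, and put $\rho=\lceil4\sqrt{n/j}\rceil$.

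Some two trees are at distance less than $4\rho$. Otherwise choose, for each unfinished tree, a node at distance exactly $\rho$ from it. The balls of radius $\rho-1$ around these nodes are disjoint and lie in $W$. Together they have more than $j\rho^2/16\ge n$ nodes, which is impossible.

Join two closest trees by a shortest path. This adds at most $16\sqrt{n/j}+2$ nodes and decreases $j$. Summing over $j\le p$ gives at most $32\sqrt{np}+2p\le34\sqrt{np}$ nodes. ∎

**Proof of Lemma 2.1.** Initially let $\mu=2^{\lceil\log\log p\rceil}\le2\log p$. We proceed in rounds, keeping $\mu a$ and $\mu b$ routable and halving $\mu$ in each round, until $\mu=1$.

A round begins by splitting until $K$ is reduced for $\mu a,\mu b$. If now $n\le1156p$, we stop. Otherwise take the forest of Statement 2.3. It contains an edge set $J$ having odd degree exactly at the odd nodes of $K$. So the graph $K+J$, in which $J$ is doubled, has only even degrees.

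Since $\mu$ is even, the support of an integer flow for $\mu a$ has only even degrees. Its complement in $K+J$ is therefore a union of edge-disjoint cycles. Orienting these cycles, we obtain an orientation of all of $K+J$ with net outflow $\mu a$. There is a similar orientation for $\mu b$.

At a node of $W$ outside the forest, each orientation has two entering and two leaving edges, so it is compatible with two splittings. Split all these nodes compatibly with both orientations. After the two copies of $J$ are merged, we have flows for $\mu a$ and $\mu b$ of absolute value at most two. Hence $(\mu/2)a$ and $(\mu/2)b$ are routable.

A round replaces $y=n/(1156p)$ by at most $\sqrt y$. After the first reduction, $n\le9p^2/8$ by Statement 2.2, so $y\le p$. After $\lceil\log\log p\rceil$ rounds, $y\le2$. ∎

## 3. A tree of hubs

In this section $G$ is connected and has maximum degree at most four. The weighting $\pi\le4$ is well-linked, and $t=|\pi|$ exceeds a large absolute constant. Here and in Section 4, the symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\log t$. The arguments adapt those of [5, 8]. We give them in full because we also need upper bounds on the boundaries of the sets.

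Put
$$N=\lceil\log^9t\rceil,\qquad \alpha=\frac1{40N^2\log t},\qquad s=\Big\lfloor\frac t{200N^3}\Big\rfloor .$$
A set $X$ is *small* if it is light and $d(X)<s$. The edges of $\delta(S)$ are the *legs* of $S$. For $A\subseteq S$, let $l(A)$ count the legs of $S$ with an end in $A$.

**Lemma 3.1.** *There are $N$ disjoint light sets, called hubs, such that each hub $S$ has the following properties:*

*(i) no small set contains $S$;*

*(ii) $e(A,S-A)\ge\alpha\min\{l(A),\,l(S-A),\,\lfloor t^2/2\rfloor\}$ for all $A\subseteq S$;*

*(iii) $l(S\cap X)\le d(X)/\alpha$ for every light $X$ with $d(X)<\alpha s/2$.*

**Proof.** Define
$$\Psi(x)=\sum_{j=1}^x\bigl(1+4\alpha\log\min\{j,t^2\}\bigr).$$
The summands lie between $1$ and $1+1/(5N^2)$. For $a\le b$, comparing the summands with indices $j$ and $b+j$ gives
$$\Psi(a+b)-\Psi(a)-\Psi(b)\ge4\alpha\min\{a,\lfloor t^2/2\rfloor\}.\tag{3.1}$$
The *cost* of a partition of $V$ is the sum of $\Psi(d(Y))$ over its members $Y$.

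Singletons are small, so there is a cheapest partition $\mathcal C$ into small sets. Let $M$ be the number of edges between its members. Each member has weight less than $s$. Hence some union of members has weight between $t/3$ and $2t/3$, and $M\ge t/3$.

Colour the members independently and uniformly with $2N$ colours. Let $U_i$ be the union of the members of colour $i$, and let $M_i$ count the edges between these members. Then $M_i$ has mean $M/(4N^2)$ and variance at most $2sM/(4N^2)$. By Chebyshev's inequality, the probability that some $M_i$ is less than $M/(8N^2)$ is at most $64sN^3/M<1$. Fix a colouring for which this does not happen. At least $N$ of the sets $U_i$ are light, and we find a hub in each light $U_i$.

Merging the members inside $U_i$ lowers the cost, since
$$2M_i\ge M/(4N^2)>d(U_i)/(5N^2).$$
Let $\mathcal D$ be a cheapest partition all of whose non-small members lie in $U_i$. It is cheaper than $\mathcal C$, so it has a non-small member $S\subseteq U_i$. As $S$ is light, $d(S)\ge s$.

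Dividing $S$ into $A$ and $S-A$ cannot lower the cost. So
$$\Psi(l(A))+\Psi(l(S-A))+4e(A,S-A)\ge\Psi(d(S)),$$
and (3.1) gives (ii).

Suppose a small set $A$ contains $S$, and choose it with $d(A)$ minimum. For any other member $Y$ of $\mathcal D$, the set $A-Y$ is light and contains $S$, so $d(A-Y)\ge d(A)$. Since $d(A-Y)+d(Y-A)\le d(A)+d(Y)$, we get $d(Y-A)\le d(Y)$. Thus $A$ and the sets $Y-A$ form an admissible partition cheaper than $\mathcal D$. This proves (i).

Finally, let $X$ be as in (iii). If $l(S-X)\le l(S\cap X)$, then (ii) gives $l(S-X)<s/2$. Hence $d(X\cup S)<s$ and
$$\pi(X\cup S)\le d(X)+d(S-X)<2s.$$
So $X\cup S$ is small, contrary to (i). Therefore $l(S\cap X)<l(S-X)$, and (ii) gives (iii). ∎

Let $Z$ be a set of nodes of a graph. A *bundled tree of width $\omega$* on $Z$ is a tree with node set $Z$, together with a *bundle* of $\omega$ paths joining the ends of each tree edge. All these paths must be edge-disjoint and have no intermediate node in $Z$. We use the same term for a set of hubs, regarded as contracted nodes.

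**Statement 3.2.** *Let $|Z|=n\ge2$, and let any two nodes of $Z$ be joined by $\lambda\ge1$ edge-disjoint paths. Then there is a bundled tree of width $\lfloor\lambda/n^3\rfloor$ on $Z$. If every node of $Z$ has degree $\lambda$, the tree can be chosen with maximum degree at most three.*

**Proof.** We use the following theorem of Hind and Oellermann [11] (see also [7]). Suppose any two terminals are joined by $\lambda$ paths that share no edges and no non-terminal nodes. Then any edge between non-terminals can be either deleted or contracted without losing this property.

Form a graph with terminals $Z$ and one non-terminal for each original edge. Join each $z\in Z$ to its edges, and join two edges if they share an end outside $Z$. Apply the theorem until no two non-terminals are adjacent. The non-terminals now represent disjoint edge sets, which we call *pieces*. Two terminals adjacent to a piece are joined within it by a path with no intermediate terminal. For every bipartition of $Z$, at least $\lambda$ pieces are adjacent to both sides.

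For each piece adjacent to at least two terminals, draw a cycle through these terminals (a double edge if there are two). In the resulting multigraph on $Z$, every cut has at least $2\lambda$ edges. Call a pair *heavy* if its multiplicity is at least $2\lambda/n^2$. The other pairs have total multiplicity less than $\lambda$, so the heavy pairs form a connected graph $Q$. A heavy pair is adjacent to at least $\lambda/n^2$ common pieces. Hence the edges of any spanning tree of $Q$ can be given $\lfloor\lambda/n^3\rfloor$ private pieces each.

If all terminals had degree $\lambda$, the multigraph has degrees at most $2\lambda$. For nonempty $Y\subseteq Z$, the number $\gamma$ of components of $Q-Y$ then satisfies $2\lambda\gamma<2\lambda|Y|+2\lambda$, so $\gamma\le|Y|$. By Win's theorem [23], a connected graph has a spanning tree of maximum degree at most three if deleting any set $Y$ leaves at most $|Y|+2$ components. ∎

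**Lemma 3.3.** *Suppose every hub has fewer than $2t/\alpha$ legs. Then there is a bundled tree of width $\tilde\Omega(t)$ and maximum degree at most three on at least $\sqrt N$ of the hubs.*

**Proof.** The third term in Lemma 3.1(ii) can now be dropped. Hence

(3.2) for each hub $S$, the graph $G[S]$ is connected, and every demand of absolute value at most $\alpha$ per leg is routable in it.

By Lemma 3.1(i), the contracted hubs are pairwise $s$-edge-connected. Statement 3.2 gives a bundled tree of width $\omega_0=\lfloor s/N^3\rfloor$ on all hubs. If it has a path with at least $\sqrt N$ nodes, we are done. Otherwise it has at least $n=\lceil\sqrt N\rceil$ leaves, and we choose $n$ of them.

Let $K$ consist of the other hubs and all bundles, with the end of each path in a chosen leaf replaced by its own node of degree one, a *port*. Give each port weight $\beta=\alpha/n$. This weighting is well-linked in $K$. Indeed, a demand bounded by it can be sent along the tree with at most $\alpha$ units on each bundle path, and (3.2) applies in each hub. For the rest of the proof, "light" refers to this weighting.

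Put $\lambda=\lfloor\beta\omega_0/(4n)\rfloor$. We select a set $R$ of $\lambda$ ports from each chosen leaf, one port at a time, keeping
$$|R\cap X|\le d(X)\quad\text{for all light }X\subseteq V(K).$$
Call a light set *tight* if equality holds. A tight set has weight at most $|R|\le\beta\omega_0/4$. So the union of two tight sets is light, and it is tight by submodularity. The union of all tight sets therefore contains at most $\omega_0/4$ ports, including those of $R$. Any port outside this union can be added to $R$, so the selection can be completed.

Delete the unselected ports, and identify the selected ports of each leaf. The resulting $n$ nodes have degree $\lambda=\tilde\Omega(t)$ and are pairwise $\lambda$-edge-connected. Apply Statement 3.2 again. ∎

## 4. Constructing the model

We need two simple tools. The first is a variant of the grouping technique (cf. [6]). The second is a standard use of the local lemma in routing [18], applied to minors in [9].

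**Statement 4.1.** *Let a connected graph of maximum degree at most four contain a family $\mathcal P$ of edge-disjoint nontrivial paths. For each integer $m\ge1$, it has $\lfloor|\mathcal P|/(4m)\rfloor$ edge-disjoint connected subgraphs, each containing at least $m$ members of $\mathcal P$.*

**Proof.** Regard each remaining edge as a path too. Order all these paths so that each but the first meets an earlier one. Take disjoint copies of them, and glue each to an earlier one at a single common node. This gives a tree of maximum degree at most four on the same edge set.

Root the tree, and take a lowest node whose subtree contains at least $m$ whole members of $\mathcal P$. At most $4(m-1)+4$ members have an edge in this subtree. Remove the edges of the subtree, discard those members, and repeat. ∎

**Statement 4.2.** *Let $R_1,\dots,R_j$ be independent random sets of size at most $\ell$ such that $\sum_i\Pr(v\in R_i)\le1/(8\ell)$ for every $v$. With positive probability, they are pairwise disjoint.*

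**Proof.** For fixed $i$, the probabilities of the events $R_i\cap R_{i'}\ne\emptyset$, $i'\ne i$, sum to at most $1/8$. So each such event is independent of all others except for a family of total probability at most $1/4$. The asymmetric local lemma [19] says that under this condition all the events can be avoided. ∎

We also use two known results.

(4.1) (Khandekar, Rao and Vazirani [16].) In each round of a game on an even number $w$ of points, one player names a bisection, and the other answers with a perfect matching across it. The first player can ensure that, after $O(\log^2w)$ rounds, every set $I$ of at most $w/2$ points is left by at least $|I|/2$ matching edges.

The strategy in [16] is randomized. Since the game is finite and has perfect information, a deterministic winning strategy exists as well.

(4.2) (Leighton and Rao [17].) Let $w$ nodes of a graph be marked, and let every set containing $j\le w/2$ marks be left by at least $\varphi j$ edges. Then $1/w$ units can be sent simultaneously between all ordered pairs of marks, with load $O(\varphi^{-1}\log w)$ on each edge.

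**Proof of Theorem 1.4.** All the weight lies in one component, so we may assume that $G$ is connected. Let $t=|\pi|$. For any fixed $c$, a sufficiently large $C$ makes $t$ large and gives $t/\log^ct\ge2\sqrt{h(h+q)}$. Consequently,
$$q\le t^2\qquad\text{and}\qquad h\le\frac{t^2}{(t+q)\log^ct}.\tag{4.3}$$
The given graph is a minor of a graph $H$ of maximum degree at most three with at most $3h$ nodes. It suffices to find an anchored model of $H$. By (4.3), we may assume $3h\le\alpha s/2$.

Since $|\pi|\le4|V|$, we may assume by downward induction that $H$ has an anchored model for every well-linked $\pi'\le4$ with $|\pi'|\ge2t$. Suppose a hub has at least $2t/\alpha$ legs. Put weight $\alpha$ on the inner end of each of $\lceil2t/\alpha\rceil$ legs. By Lemma 3.1(ii), this defines such a weighting $\pi'$. By Lemma 3.1(iii), every $\pi$-light $X$ with $d(X)<3h$ is $\pi'$-light. So a model anchored at $\pi'$ is anchored at $\pi$.

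We may therefore apply Lemma 3.3. Let $\omega=\tilde\Omega(t)$ be the width of its tree.

*Step 1: choosing a subtree.* For a rooted tree $T$ with at most two children per node, let $f(T)$ be the largest size of a subtree containing the root in which nodes at odd depth have at most one child. Define $f'(T)$ similarly for even depth. If $T_i$ are the subtrees at the children of the root, then
$$f(T)=1+\sum_if'(T_i),\qquad f'(T)=1+\max_if(T_i).$$
By induction, $f(T)f'(T)\ge|V(T)|$.

So our tree has a subtree with at least $N^{1/4}$ nodes in which one class of the bipartition has degrees at most two. Call the hubs of this class *connectors* and the others *working* hubs. Delete the connectors that are leaves, and root the remaining tree at a leaf $S_0$.

There are at least $(N^{1/4}-1)/3$ working hubs. At least half of those other than $S_0$ have at most one child. This exceeds the number of rounds in (4.1) for any $w\le t$.

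*Step 2: groups.* Put
$$p=\lceil q+6t/\alpha\rceil,\qquad m=\lceil(2\log p)/\alpha\rceil=\tilde O(1),\qquad w=2\lfloor\alpha\omega/(8m)\rfloor=\tilde\Omega(t).$$
Consider a connector $S$, with its legs regarded as pendant edges. By (3.2) and flow integrality, it has at least $\alpha\omega$ edge-disjoint paths from the legs of one of its bundles to those of the other. Statement 4.1 gives $w$ edge-disjoint connected subgraphs of $G[S]$, called *groups*. Each group has $m$ private bundle paths to each of the two adjacent working hubs.

For a working hub $S\ne S_0$, form a graph $K_S$ from $G[S]$ by adding one terminal for each group of an adjacent connector. Join this terminal to $S$ by $m$ edges representing its bundle paths. The terminals have total degree at most $d(S)$, and at most $q+d(S)$ inner nodes are odd. Thus $p$ is admissible in Lemma 2.1. By (3.2), $(2\log p)a$ is routable in $K_S$ for every demand $a$ on the terminals with values in $\{0,\pm1\}$.

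*Step 3: a small graph.* Number the groups of the connector adjacent to $S_0$ by $1,\dots,w$, and call them *marks*. We play the game (4.1) on these numbers. Let $r$ be its number of rounds.

Process the working hubs $S\ne S_0$ from the root downwards. When $S$ is reached, the groups of its parent are already numbered. For each child of $S$, take the demand equal to $1$ on the groups of the parent and $-1$ on those of the child. If $S$ has at most one child and the game is not over, take also the $\pm1$ demand on the groups of the parent that describes the next bisection.

There are at most two demands, and we apply Lemma 2.1 to them. In the split graph, each demand is realized by edge-disjoint paths. The paths for a child transfer the numbering to its groups. The paths for a bisection give the answering matching.

Let $F$ be the union of the split graphs, with each group represented by one node. It has $n_F=\tilde O(t+q)$ nodes and maximum degree $\tilde O(1)$. Node-disjoint paths of $F$ lift to edge-disjoint connected subgraphs of $G$. These use no edge of $G[S_0]$ or of the bundle at $S_0$.

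For each $i$, the mark $i$ and the transfer paths numbered $i$ form a connected subgraph $L_i$. For a matching edge $ij$, the union of $L_i$, $L_j$ and its path connects the marks $i$ and $j$. Each edge of $F$ lies in at most $2r$ of these unions. Hence a set containing $j\le w/2$ marks is left by at least $j/(4r)$ edges.

By (4.2), each mark $i$ has a random path $Q_i$ in $F$ to a uniformly random mark, such that
$$\sum_i\Pr(v\in Q_i)\le\kappa\quad\text{for all }v\in V(F),$$
where $\kappa=\tilde O(1)$. We may take $\kappa\ge1/\alpha$. Call $i$ *good* if $Q_i$ has at most $2\kappa n_F/w$ nodes on average. At least $w/2$ marks are good.

For good $i,j$, couple $Q_i$ and $Q_j$ so that they end at the same mark. Condition on their union having at most $\ell=8\kappa n_F/w$ nodes, an event of probability at least $1/2$. We obtain a random connected set $R_{ij}$ containing $i$ and $j$, with
$$\Pr(v\in R_{ij})\le2\Pr(v\in Q_i)+2\Pr(v\in Q_j).$$

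*Step 4: the model.* Put $\rho=\lceil16\kappa\ell\rceil=\tilde O((t+q)/t)$. For each good mark, choose one of its bundle paths to $S_0$, and consider the leg of $S_0$ on this path. Apply Statement 4.1 to $G[S_0]$ with these legs as pendant edges. We obtain $\lfloor w/(24\rho)\rfloor$ edge-disjoint connected subgraphs, each containing $3\rho$ chosen legs. By (4.3) with $c$ large, there are at least $3h$ of them. Assign one, $B_x$, to each $x\in V(H)$.

For each edge $xy$ of $H$, reserve $\rho$ marks whose legs lie in $B_x$ and $\rho$ marks whose legs lie in $B_y$, using no mark twice. Match the two sets. Let $R_{xy}$ be $R_{ij}$ for a uniformly random matched pair $ij$, independently for different edges. Each node of $F$ has total probability at most $2\kappa/\rho\le1/(8\ell)$. By Statement 4.2, the sets $R_{xy}$ can be chosen disjoint.

Lift an $i$–$j$ path in $R_{xy}$ to $G$. Add it to $B_x$, together with the rest of the two chosen bundle paths. Doing this for every edge gives a model of $H$.

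Each $B_x$ contains at least $3\rho\ge1/\alpha$ legs of $S_0$. By Lemma 3.1(iii), a light set $X$ with $d(X)<3h$ contains at most $d(X)$ of the $B_x$. For $d(X)\ge3h$ this is trivial. So the model is anchored. ∎

## 5. Linking the terminals

The given ends may lie anywhere, even inside the model. We therefore need a graph $H$ that still routes after being damaged. In this section $p=2k$.

A *separation* of a graph $\Gamma$ is a pair $(A,B)$ with $A\cup B=V(\Gamma)$ and no edge between $A-B$ and $B-A$. Its *order* is $|A\cap B|$. Given $Z\subseteq V(\Gamma)$ and a minor model in $\Gamma$, call the separation *forward* if $Z\subseteq A$ and more than half of the branch sets lie in $B-A$.

**Lemma 5.1.** *For every even $p\ge2$, there is a graph $H$ with more than $2p$ nodes and with $O(p\log^{O(1)}(2p))$ nodes and edges that has the following property. Let $\Gamma$ contain a minor model of $H$, let $Z\subseteq V(\Gamma)$ have $p$ nodes, and let every forward separation have order at least $p$. Then, for every partition of $Z$ into pairs, $\Gamma$ has node-disjoint paths joining the pairs.*

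**Proof.** Let $D=\lceil c\log^2(2p)\rceil$, let $n$ be the least power of two with $n\ge D^2p$, and let $L=\log(4n)$. For a large absolute constant $c$, we have $D\ge1000L^2$.

Take a $g$-regular graph $H$ on $n$ nodes, with $g=O(D^2L)$, whose nontrivial eigenvalues have absolute value at most $g/D$. A random Cayley graph of $\mathbb Z_2^{\log n}$ has this property with positive probability, by Hoeffding's inequality (cf. [1]). Loops and parallel edges count in its adjacency matrix $M$ but are ignored in models. The eigenvalue bound gives
$$d_H(Y)\ge g|Y|/4\quad\text{for }|Y|\le n/2,\tag{5.1}$$
$$\sum_{x,y\in Y}M_{xy}\le2g|Y|/D\quad\text{for }|Y|\le n/D.\tag{5.2}$$

*Step 1: contracting the branch sets.* This step follows the idea of [20]. The hypothesis forces $Z$ to lie in the component containing the model. So we may assume that $\Gamma$ is connected and, by enlarging the branch sets, that they cover $\Gamma$.

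Contract edges within branch sets as long as no forward separation of order less than $p$ arises. The nodes of $Z$ stay distinct, since $(Z,V(\Gamma))$ is forward. It suffices to find the paths in the contracted graph.

Call a forward separation of order $p$ *tight*. At most $p$ branch sets meet its separator, so by (5.1) at most $4p$ lie in $A-B$. Thus all but at most $5p$ lie in $B-A$. If $(A,B)$ and $(A',B')$ are tight, it follows that $(A\cup A',B\cap B')$ and $(A\cap A',B\cup B')$ are forward. Their orders sum to $2p$, so both are tight. Hence there is a tight separation $(A^*,B^*)$ such that $A\subseteq A^*$ for every tight $(A,B)$.

Every remaining edge within a branch set has both ends in the separator of a tight separation, because it could not be contracted. Therefore each node of $U=B^*-A^*$ is an entire branch set. We identify $U$ with a subset of $V(H)$ that misses at most $5p$ nodes.

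By Menger's theorem, $\Gamma[A^*]$ has $p$ disjoint paths from $Z$ to $Z^*=A^*\cap B^*$. It remains to join given pairs of $Z^*$ in $\Gamma[B^*]$.

*Step 2: leaving the damaged part.* Let $V(H)-U\subseteq X\subseteq V(H)$ and $|X|\le7p$. Then $\Gamma[B^*]$ has $p$ disjoint paths from $Z^*$ to $U-X$, since a smaller separator would give a forward separation of order less than $p$. We take them with all intermediate nodes in $X\cap U$. By the augmenting path proof of Menger's theorem, the set of last nodes of any smaller such system can be extended to the set of last nodes of a full one.

Start with $X=V(H)-U$, and let $R$ be the set of last nodes of a full system. While some $v\notin X$ has at least $g/2$ edges of $H$ going to $Y=X\cup R$, add $v$ to $X$. If $v$ was in $R$, extend $R-v$ to the set of last nodes of a new full system.

Each step adds one node to $Y$ and removes none. After $p$ steps we would have $|Y|\le7p$, while the sum in (5.2) would be at least $pg/2$. This is impossible. So the process stops with $|Y|\le7p$. At that point each node of $R$, and each node of $H'=H-Y$, has more than $g/2$ edges going to $H'$.

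Put $m=\lfloor D/4\rfloor$. Every nonempty $I\subseteq R$ has at least $m|I|$ neighbours in $H'$. Otherwise $I$ and these neighbours form a set of fewer than $(m+1)|I|$ nodes for which the sum in (5.2) exceeds $g|I|$, a contradiction. By Hall's theorem, the nodes of $R$ have pairwise disjoint sets of $m$ neighbours each in $H'$.

*Step 3: joining the pairs.* We use random walks, as in [2]. The symmetrically normalized adjacency matrix of $H'$ is the sum of a positive semidefinite matrix of rank one and a matrix of norm at most $2/D$. So all its eigenvalues but the largest have absolute value at most $1/2$.

Let $P$ be the transition matrix of the random walk on $H'$, and $\sigma$ its stationary distribution. All degrees lie between $g/2$ and $g$. Hence $\sigma\ge1/(2n)$, and $\sum_uP^i(u,v)\le2$ for all $i$ and $v$. Also,
$$\tfrac12\sigma(v)\le P^i(u,v)\le\tfrac32\sigma(v)\quad\text{for }i\ge L.$$

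For each pair of nodes of $R$ that must be joined, choose their private neighbours $u,u'$ uniformly at random. Take a random walk of length $2L$ from $u$, conditioned to end at $u'$. For $i\le L$, it is at $v$ at time $i$ with probability
$$\frac{P^i(u,v)\,P^{2L-i}(v,u')}{P^{2L}(u,u')}\le3P^i(u,v).$$
By reversibility, the same bound holds from the other end. So the expected total number of visits of all walks to any node is at most
$$\frac{6(L+1)}m\le\frac1{8(2L+1)}.$$
By Statement 4.2, the walks can be chosen disjoint. Together with the paths from Steps 1 and 2, they join the pairs of $Z$. ∎

**Proof of Theorem 1.3.** Move each of the $2k$ ends to a new leaf of weight zero. This preserves well-linkedness and the cut condition, and leaves at most $q+4k$ odd nodes.

Next replace each old node $v$ by a gadget consisting of $d(v)+\lceil\pi(v)\rceil+3$ paths, called *lines*. Any two lines share exactly one node, and each node is on exactly two lines. Attach the edges of $v$ to ends of distinct lines. Join the remaining ends of lines in pairs by new edges, leaving one over if $d(v)$ is odd, and discard loops. Distribute $\pi(v)$ over the lines not attached to edges of $v$, putting weight at most one on one node of each.

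The new graph $G'$ has maximum degree at most four and at most $q+4k$ odd nodes. Its weighting $\pi'$ is at most two.

Let $X'\subseteq V(G')$. In each gadget, one side of this cut contains no whole line. Move the entire gadget to the other side. Each line with a moved node was cut before and is no longer cut. In return, it contributes at most one new cut edge or at most one unit of moved weight. We obtain a set $X$ in $G$, containing the same new leaves as $X'$, with
$$d(X)+|\pi(X)-\pi'(X')|\le d(X').$$
It follows that $\pi'$ is well-linked. If $X'$ is light and $d(X')<2k$, then $\pi(X)<4k$, so $X$ is light. Thus the cut condition holds in $G'$ as well.

For $C$ large, Theorem 1.4 gives an anchored model in $G'$ of the graph $H$ from Lemma 5.1. Let $\Gamma$ be the line graph of $G'$, and let $Z$ be the set of edges at the $2k$ new leaves.

Suppose $(A,B)$ is a forward separation of order less than $2k$. Let $X$ consist of the nodes of $G'$ incident with no edge of $B-A$. Then $X$ contains all $2k$ leaves, and $\delta(X)\subseteq A\cap B$. By the cut condition, $X$ is not light. So its complement is light and contains fewer than $2k$ branch sets. But it contains every branch set lying in $B-A$, a contradiction.

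Lemma 5.1 now gives edge-disjoint paths joining the pairs in $G'$. Contracting the gadgets gives the required paths in $G$. ∎

## 6. Algorithm

We now prove Theorem 1.1. The algorithm uses only the statement of Theorem 1.3, and none of the probabilistic constructions in its proof.

Replace every capacity exceeding $k+1$ by $k$ or $k+1$, keeping its parity, and pass to parallel edges. Move the ends of the pairs to a set $T$ of $2k$ new leaves. There are now at most $q+4k$ odd nodes, and contracting a set never increases their number. With $C$ from Theorem 1.3, fix an integer $t=O(\theta_C(k,q+6k))$ such that
$$t\ge\max\{12k,\;3\theta_C(k,q+6k)\}.$$

Call $S\subseteq V-T$ *contractible* if $|S|\ge2$ and any at most $k$ disjoint pairs of legs of $S$ can be joined by edge-disjoint paths through $G[S]$. Contracting such a set does not change solvability.

If a node $v$ has degree greater than $2k$, take $S$ with $v\in S\subseteq V-T$ and $d(S)$ minimum. Then $d(S)\le2k$, so $|S|\ge2$. By Menger's theorem, all legs of $S$ are joined to $v$ by edge-disjoint paths. Hence $S$ is contractible. We may therefore assume that all degrees are at most $2k$.

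**Statement 6.1.** *Let $\pi$ be an integer well-linked weighting with $\pi(v)\le d(v)$ for all $v$ and $t\le|\pi|<t+2k$. Then a contractible set can be found by $2^{O(t)}$ minimum cut computations.*

**Proof.** The set $T$ is light. Find a light $X\supseteq T$ with $d(X)$ minimum, by trying all possible intersections of $X$ with the support of $\pi$. Then $\pi(X)\le d(X)\le2k$. Put $S=V-X$. Since $\pi(S)>2k$, we have $|S|\ge2$.

Let $Y\subseteq S$ and $\pi(Y)\le\pi(S)/2$. We claim that
$$e(Y,S-Y)\ge e(Y,X).\tag{6.1}$$
If $X\cup Y$ is light, this follows from $d(X\cup Y)\ge d(X)$. Otherwise $d(Y)\ge\pi(Y)>t/2-2k\ge4k$, whereas $e(Y,X)\le2k$. So (6.1) holds in both cases.

Consequently $e(Y,S-Y)\ge d(Y)/2\ge\pi(Y)/2$. Thus the restriction of $\pi/2$ is well-linked in $G[S]$, and its total weight is at least $t/3$. The graph $G[S]$ has at most $q+6k$ odd nodes. Finally, (6.1) is the cut condition for the inner ends of the legs. By Theorem 1.3, $S$ is contractible. ∎

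We next divide $V$ recursively into two parts, keeping $d(U)<t+2k$ for every part $U$. Consider a part $U$ with $|U|\ge2$.

If $d(U)<t$, separate any single node from $U$. Otherwise let $\pi(v)$ count the legs of $U$ at $v\in U$, and let $\pi$ vanish elsewhere. Test whether $\pi$ is well-linked in $G[U]$, using $2^{O(t)}$ minimum cut computations. If it is not, a violating cut divides $U$ into two parts, each with fewer legs than $U$. If it is, then $\pi$ is well-linked in $G$. In that case we contract a set by Statement 6.1 and start again, beginning with the degree reduction.

After polynomially many restarts, we have an equivalent instance and a binary hierarchy of sets, ending in singletons, in which every set has fewer than $t+2k$ legs.

The instance is solvable if and only if its edges can be labelled by $0,1,\dots,k$ so that, for each $i\ge1$, the edges labelled $i$ have odd degree exactly at $u_i$ and $v_i$. For each set $U$ of the hierarchy, list the labellings of its legs that extend to $G[U]$ with the correct parities at all nodes of $U$. The list for $U$ is obtained from those of its two parts in time $(k+1)^{O(t)}$. This decides solvability.

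To construct the paths, consider an edge $u_iv$ with $v\ne v_i$ in a solvable instance. For some other edge $vv'$, replacing the two edges by $u_iv'$ preserves solvability. We find such an edge with the decision algorithm. The replacement keeps all parities and reduces the number of edges. When every pair is joined by an edge, undoing the replacements gives the paths.

The total time is $(k+1)^{O(t)}$ times a polynomial. After increasing $C$, this proves Theorem 1.1. ∎

## 7. Concluding remarks and open questions

The lower bound stated after Corollary 1.2 follows from the reductions in [10, 22], which have linear size. We recall them.

Given a 3-CNF formula, give each variable a pair of terminals and two directed paths between them, with an arc for each occurrence of the corresponding literal. Give each clause a pair that can be joined only through an arc of one of its literals. The digraph is acyclic, and arc-disjoint paths exist exactly when the formula is satisfiable.

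Add a source and a sink, with arcs that balance every node against the demands, and add one source–sink pair for each arc leaving the source. Any solution extends to the new pairs, since its unused arcs form a source–sink flow. All cuts of a topological order are now tight, so forgetting the directions does not change solvability. The resulting instance satisfies the Euler condition, and $k$ is linear in the length of the formula. By [12], an algorithm with running time $2^{o(k)}$ times a polynomial would contradict the Exponential Time Hypothesis.

The threshold in Theorem 1.3 needs a logarithmic factor even when $q=0$. Take an $n$-node expander of fixed even degree with $d(X)\ge|X|$ for $|X|\le n/2$, and let $\pi\equiv1$. Any pairs with distinct ends satisfy the cut condition. If the ends of each pair are at distance $\Omega(\log n)$, only $O(n/\log n)$ pairs can be joined. So the threshold must be $\Omega(k\log k)$. At the other extreme, two crossing pairs on the boundary of a planar wall show that it must be $\Omega(\sqrt q)$ for $k=2$.

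We have not tried to optimize $C$. Is $O(k\log k)$ the true threshold for Eulerian graphs, and can the Eulerian problem be solved in time $2^{O(k\log k)}$ times a polynomial?

Finally, the problem is fixed-parameter tractable in Eulerian digraphs [3]. Lemma 2.1 has no evident analogue there, because a node with two entering and two leaving arcs has only two splittings. It would be interesting to know whether an almost linear exponent is possible in that case.

## References

[1] N. Alon and Y. Roichman: Random Cayley graphs and expanders, *Random Structures Algorithms*, **5** (1994), 271–284.

[2] A. Z. Broder, A. M. Frieze, and E. Upfal: Existence and construction of edge-disjoint paths on expander graphs, *SIAM J. Comput.*, **23** (1994), 976–989.

[3] D. Cavallaro, K. Kawarabayashi, and S. Kreutzer: Edge-disjoint paths in Eulerian digraphs, arXiv:2402.13716.

[4] C. Chekuri and J. Chuzhoy: Degree-3 treewidth sparsifiers, in: *Proc. SODA 2015*, 242–255.

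[5] C. Chekuri and J. Chuzhoy: Polynomial bounds for the grid-minor theorem, *J. ACM*, **63** (2016), Article 40.

[6] C. Chekuri, S. Khanna, and F. B. Shepherd: Multicommodity flow, well-linked terminals, and routing problems, in: *Proc. STOC 2005*, 183–192.

[7] C. Chekuri and N. Korula: A graph reduction step preserving element-connectivity and applications, arXiv:0902.2795.

[8] J. Chuzhoy and S. Li: A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2, *J. ACM*, **63** (2016), Article 45.

[9] J. Chuzhoy and R. Nimavat: Large minors in expanders, arXiv:1901.09349.

[10] S. Even, A. Itai, and A. Shamir: On the complexity of timetable and multicommodity flow problems, *SIAM J. Comput.*, **5** (1976), 691–703.

[11] H. R. Hind and O. Oellermann: Menger-type results for three or more vertices, *Congr. Numer.*, **113** (1996), 179–204.

[12] R. Impagliazzo, R. Paturi, and F. Zane: Which problems have strongly exponential complexity?, *J. Comput. System Sci.*, **63** (2001), 512–530.

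[13] A. V. Karzanov: Half-integral five-terminus flows, *Discrete Applied Math.*, **18** (1987), 263–278.

[14] A. V. Karzanov: A combinatorial algorithm for the minimum $(2,r)$-metric problem and some generalizations, *Combinatorica*, **18** (1998), 549–568.

[15] K. Kawarabayashi and Y. Kobayashi: The edge-disjoint paths problem in Eulerian graphs and 4-edge-connected graphs, *Combinatorica*, **35** (2015), 477–495.

[16] R. Khandekar, S. Rao, and U. Vazirani: Graph partitioning using single commodity flows, *J. ACM*, **56** (2009), Article 19.

[17] T. Leighton and S. Rao: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM*, **46** (1999), 787–832.

[18] T. Leighton, S. Rao, and A. Srinivasan: Multicommodity flow and circuit switching, in: *Proc. 31st Hawaii International Conference on System Sciences*, 1998.

[19] M. Molloy and B. Reed: *Graph Colouring and the Probabilistic Method*, Springer, Berlin, 2002.

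[20] N. Robertson and P. D. Seymour: Graph minors XIII. The disjoint paths problem, *J. Combin. Theory Ser. B*, **63** (1995), 65–110.

[21] B. Rothschild and A. Whinston: Feasibility of two commodity network flows, *Operations Research*, **14** (1966), 1121–1129.

[22] J. Vygen: NP-completeness of some edge-disjoint paths problems, *Discrete Applied Math.*, **61** (1995), 83–90.

[23] S. Win: On a connection between the existence of $k$-trees and the toughness of a graph, *Graphs Combin.*, **5** (1989), 201–205.
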